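\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hu}{\widehat u}
\newcommand{\hL}{\widehat{\mathcal{L}}}

\begin{document}
\title{Analysis of Deep Ritz Methods for Dirichlet Problems on Lipschitz Domains:
Sharp and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deep Ritz method (DRM) imposes Dirichlet conditions by a boundary penalty, so that it
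applies to complicated domains. Its known convergence rates, however, require a regular solution
or a very simple geometry. We determine the rate on general Lipschitz domains, assuming only
bounded data. With $n$ interior and $n$ boundary samples and fully connected $\mathrm{ReLU}^2$
networks, the expected squared $H^1$ error is $\mathcal{O}(n^{-1/(d+2)})$ for $d\ge3$ and
$\mathcal{O}(n^{-1/3})$ for $d=2$, for every penalty parameter above a threshold. This is faster
than the rate $n^{-2/(3(d+2))}\log n$ that Duan et al.\ obtained on the cube. No choice of width,
gradient bound and penalty improves these exponents. We then show that a locally averaged loss,
built from the same samples, reaches $n^{-1/(d-1)}$ for $d\ge3$ and $n^{-1}\log n$ for $d=2$.
This is optimal among all methods that use these samples, up to the logarithm when $d=2$.
\end{abstract}

\section{Introduction}

Elliptic problems are often posed on domains with reentrant corners, edges or rough walls. On
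such domains the solution generally lies outside $H^2$ and has an unbounded gradient, even for
constant data. Finite element methods respond with graded meshes, which are hard to build when the
dimension is high or the geometry is available only as a point cloud.

Neural network solvers need no mesh. The deep Ritz method of E and Yu \cite{EY} minimizes a Monte
Carlo estimate of the energy plus a penalty on sampled boundary values. It sees the domain only
through random points, and it is well defined on every Lipschitz domain. This paper determines how
accurate it is in that generality.

\subsection{Related works and contributions}

All rates below refer to the squared $H^1$ error. Duan, Jiao, Lai, Lu, Quan and Yang \cite{Duan}
obtained the rate $n^{-2/(3(d+2))}\log n$ for the penalized method. They work on the unit cube
and use $H^2$ regularity, a potential bounded away from zero and a balanced penalty parameter.
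Lu et al.\ \cite{Lu} used localization to reach $n^{-(2s-2)/(d+2s-2)}\log n$ for $H^s$ solutions
on the cube, assuming that all trial networks satisfy the boundary condition exactly. Xu, Li and
Huang \cite{Xu} obtained the same exponent for Neumann problems on the cube with $W^{s,\infty}$
solutions, $s\ge2$. Other rates for regular solutions appear in \cite{Jiao} and in the survey
\cite{Survey}. M\"uller and Zeinhofer \cite{MZ} treat the penalty on $C^{1,1}$ domains without
sampling error. Wojtowytsch \cite{Woj} includes the sampling error for harmonic functions with
Barron boundary data on planar rectangles. For corner and edge singularities there are
approximation rates \cite{MOPS} and singularity-enriched solvers \cite{HJZ}. We know of no earlier
rate in $n$ for the DRM on general Lipschitz domains.

We keep the loss, the sampling scheme and the type of network class of \cite{Duan}, with two more
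layers and a smaller width. Put
\begin{equation}\label{eq:kappa}
\kappa=\frac1{d+2}\quad(d\ge3),\qquad \kappa=\frac13\quad(d=2).
\end{equation}
Our contributions are the following.
\begin{itemize}
\item On any Lipschitz domain, the solution is approximated to squared error $\mathcal O(t)$ by a
network that vanishes near the boundary and has width $t^{-(d-1)/2}$, up to logarithms
(Theorem \ref{thm:app}).
\item On any Lipschitz domain, for bounded data and every penalty $\lambda\ge n^\kappa$,
\[
\E\|\hu-u^*\|_{H^1(\Omega)}^2\le Cn^{-\kappa}
\]
(Theorem \ref{thm:rate}). The potential may vanish. On the cube the same analysis gives
$(n^{-1}\log^2n)^{2/(d+2)}$. This triples the exponent of \cite{Duan} and recovers, with a
penalty, the exponent that \cite{Lu} gives for $s=2$ with exact boundary values.
\item The exponent $\kappa$ is sharp for this method over Lipschitz domains, whatever the width,
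the gradient bound, the penalty and the choice of minimizer (Theorem \ref{thm:sharp}).
\item A locally averaged loss with $N$ interior and $M$ boundary samples has error
\[
\mathcal O\big(N^{-2/d}+M^{-1/(d-1)}\big),
\]
with an extra logarithm when $d=2$. This holds for all sufficiently large networks, with no norm
constraint (Theorem \ref{thm:avg}). A minimax lower bound of the same order holds when
$M\ge N^{(d-1)/d}$ (Theorem \ref{thm:minimax}).
\end{itemize}

Several ingredients come from earlier work. The boundary layer estimate follows Savar\'e's
variational argument \cite{Sav}, and Theorem \ref{thm:pen} is a case of Ne\v cas' theorem on normal
derivatives \cite{Nec}. Refinement towards a Lipschitz boundary goes back to Dahlke and DeVore
\cite{DD}. That width $\sqrt K$ suffices to store $K$ coefficients is known for ReLU networks
\cite{SYZ}. The realization of B-splines and the capacity bound for gradients are from \cite{Duan},
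and offset symmetrization is from \cite{LRS}. It was observed in \cite{MZ} that approximants with
zero boundary values remove the trade-off in $\lambda$, and in \cite{RTOP} that a network can hide
its gradient between quadrature points. The averaged loss combines diffuse boundary penalties
\cite{Sch,HK} with the idea of \cite{Lu} to integrate the data-free gradient term more accurately.
In \cite{Lu} that idea gives the minimax rate for Fourier bases, but not for networks.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:err} contains the error analysis, the
lower bounds and the averaged loss. Section \ref{sec:con} concludes, and the appendix proves the
regularity lemma.

\section{Preliminaries}\label{sec:pre}

Let $d\ge2$ and $Q=(0,1)^d$. We study the weak solution $u^*\in H_0^1(\Omega)$, extended by zero, of
\begin{equation}\label{eq:pde}
-\Delta u+wu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
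\end{equation}

\begin{definition}
For $L\ge1$, the class $\cP_L$ consists of the problems $(\Omega,f,w)$ such that
\begin{itemize}
\item[(i)] $\Omega\subset Q$ is a domain, and each $y\in\partial\Omega$ is the origin of Cartesian
coordinates in which $\Omega\cap B(0,1/L)=\{x_d>\varphi(x')\}\cap B(0,1/L)$ for an $L$-Lipschitz
function $\varphi$;
\item[(ii)] $f,w$ are measurable, $|f|\le L$ and $0\le w\le L$.
\end{itemize}
\end{definition}

After scaling, every bounded Lipschitz domain with bounded $f$ and bounded $w\ge0$ is covered.
Constants $c,C>0$ depend only on $d$, $L$ and the network depth, which is fixed. We write
$\|v\|_\partial=\|v\|_{L^2(\partial\Omega)}$,
$\delta(x)=\operatorname{dist}(x,\partial\Omega)$ and $S_t=\{x\in\R^d:\delta(x)<t\}$.
We use three standard properties of Lipschitz domains:
\begin{align}
cr^{d-1}\le|\partial\Omega\cap B(y,r)|&\le Cr^{d-1}
 &&(y\in\partial\Omega,\ 0<r\le\sqrt d),\label{eq:area}\\
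|S_t\cap B(x,r)|&\le C\min(t,r)\,r^{d-1} &&(x\in\R^d,\ r,t>0),\label{eq:vol}\\
\|v\|_{L^2(\Omega\cap S_t)}^2&\le C\big(t\|v\|_\partial^2+t^2\|\nabla v\|_{L^2(\Omega)}^2\big)
 &&(v\in H^1(\Omega),\ 0<t\le1).\label{eq:fried}
\end{align}
In particular $|S_t|\le Ct$ for bounded $t$. For $t=1$, \eqref{eq:fried} is Friedrichs' inequality.

\begin{lemma}\label{lem:reg}
There is $\alpha=\alpha(d,L)\in(0,1)$, with $\alpha>1/2$ if $d=2$, such that
$|u^*|\le C\delta^\alpha$ and $|\nabla u^*|\le C\delta^{\alpha-1}$ in $\Omega$. Moreover, for all $t>0$,
\[
\|\nabla u^*\|_{L^2(S_t)}^2\le Ct,\qquad \|u^*\|_{L^2(S_t)}^2\le Ct^3 .
\]
\end{lemma}

The proof is in Appendix \ref{app}. In particular $g=f-wu^*=-\Delta u^*$ satisfies $|g|\le C$. Let
\[
a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+wuv),\qquad
\ell_u=\tfrac12|\nabla u|^2+\tfrac12wu^2-fu,\qquad \cL(u)=\int_\Omega\ell_u .
\]
The functional $R(v)=\int_\Omega(\nabla u^*\cdot\nabla v-gv)$ vanishes on $H_0^1(\Omega)$, and
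\begin{equation}\label{eq:expand}
\cL(u)-\cL(u^*)=\tfrac12a(u-u^*,u-u^*)+R(u),\qquad u\in H^1(\Omega).
\end{equation}

A network is a composition of affine maps, alternating with the componentwise activation
$\sigma(z)=\max(z,0)^2$. Its depth is the number of hidden layers plus one, and its width is the
size of its largest layer. Since
$4xy=\sigma(x+y)+\sigma(-x-y)-\sigma(x-y)-\sigma(y-x)$, four units can multiply two numbers or
carry one number through a layer.

\begin{definition}
The class $\cN=\cN_{\cD,\cW,\cB}$ consists of the networks $u:\R^d\to\R$ of depth at most $\cD$ and
width at most $\cW$ with $|u|\le\cB$ and $|\nabla u|^2\le\cB$ on $Q$. We always assume
$\cD\ge\cD_0:=\lceil\log_2d\rceil+5$, and we put $\cV=\cW^2\log(2\cW)$.
\end{definition}

This class does not depend on $\Omega$. Let $X_1,\dots,X_N$ be uniform on $\Omega$ and
$Y_1,\dots,Y_M$ uniform on $\partial\Omega$, all independent. The DRM loss is
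\begin{equation}\label{eq:loss}
\hL_\lambda(u)=\hL(u)+\frac\lambda2\|u\|_Y^2,\qquad
\hL(u)=\frac{|\Omega|}N\sum_{i=1}^N\ell_u(X_i),\qquad
\|u\|_Y^2=\frac{|\partial\Omega|}M\sum_{j=1}^Mu(Y_j)^2 .
\end{equation}
A \emph{$\gamma$-minimizer} is a measurable choice $\hu\in\cN$ with
$\hL_\lambda(\hu)\le\inf_{\cN}\hL_\lambda+\gamma$. Thus $\gamma$ bounds the optimization error, and
exact minimizers are always included. Until Section \ref{sec:avg} we take $N=M=n$ with $n$
sufficiently large.

\section{Error Analysis}\label{sec:err}

We compare $\hu$ directly with a network that vanishes on $\partial\Omega$. Let
$\cN_0=\{u\in\cN:\|u\|_{L^\infty(Q)}\le C_0\sqrt{\cB}\}$, where $C_0$ is a large constant.

\begin{theorem}\label{thm:dec}
Let $\cB\ge1$, $1\le\mu\le\lambda$ and $\gamma\le1$. Let $\bar u\in\cN_0$ vanish on
$\partial\Omega$, and let $\theta>0$ be a sufficiently small constant. Every $\gamma$-minimizer satisfies
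\[
\|\hu-u^*\|_{H^1(\Omega)}^2\le C\theta^{-1}\big(\cE_{app}+\cE_{sta}+\cE_{pen}+\gamma\big),
\]
where $\cE_{app}=\|\bar u-u^*\|_{H^1(\Omega)}^2$, $\cE_{sta}=\cE_\Omega+\mu\cE_\partial$ and
\begin{gather*}
\cE_\Omega=\sup_{u\in\cN_0}\Big[(\cL-\hL)(u)-(\cL-\hL)(\bar u)-\theta^2\|u-\bar u\|_{H^1(\Omega)}^2\Big],\\
\cE_\partial=\sup_{u\in\cN_0}\Big[\theta\|u\|_\partial^2-\tfrac12\|u\|_Y^2\Big],\qquad
\cE_{pen}=\sup_{v\in H^1(\Omega)}\Big[|R(v)|-\tfrac{\theta\mu}2\|v\|_\partial^2\Big].
\end{gather*}
\end{theorem}

\begin{proof}
Let $m=\|\hu\|_{L^\infty(Q)}$. Comparison with the zero network gives
$\frac12|\partial\Omega|\min_j\hu(Y_j)^2\le Lm+1$. The gradient bound gives
$m\le\min_j|\hu(Y_j)|+\sqrt{d\cB}$. Hence $m\le C_0\sqrt\cB$, that is, $\hu\in\cN_0$.

Comparison with $\bar u$ now gives
\[
\hL(\hu)-\hL(\bar u)\le\gamma-\tfrac\mu2\|\hu\|_Y^2\le\gamma+\mu\cE_\partial-\theta\mu\|\hu\|_\partial^2 .
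\]
Therefore
$\cL(\hu)-\cL(\bar u)\le\gamma+\cE_{sta}+\theta^2\|\hu-\bar u\|_{H^1(\Omega)}^2-\theta\mu\|\hu\|_\partial^2$.
Apply \eqref{eq:expand} to $\hu$ and $\bar u$, and use $R(\bar u)=0$. For $e=\hu-u^*$ we obtain
\[
\tfrac12a(e,e)+\tfrac{\theta\mu}2\|e\|_\partial^2
\le C\cE_{app}+\cE_{sta}+\cE_{pen}+\gamma+2\theta^2\|e\|_{H^1(\Omega)}^2 .
\]
By Friedrichs' inequality the left side is at least $c\theta\|e\|_{H^1(\Omega)}^2$. For small
$\theta$ it absorbs the last term.
\end{proof}

\subsection{Approximation error}

\begin{theorem}\label{thm:app}
For $0<t\le1$ there is a network $\bar u$ of depth at most $\cD_0$ and width at most
$Ct^{-(d-1)/2}\log^d(e/t)$ that vanishes on $S_t$ and outside $\Omega$, and satisfies
\[
\|\bar u-u^*\|_{H^1(\Omega)}^2\le Ct,\qquad |\bar u|\le C,\qquad |\nabla\bar u|\le Ct^{\alpha-1}.
\]
\end{theorem}

We first show that distant parts of a function can share the same units. The step function
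$\psi(z)=2\sigma(z)-4\sigma(z-\frac12)+2\sigma(z-1)$ is $C^1$, equals $0$ for $z\le0$ and $1$ for
$z\ge1$, and has $0\le\psi'\le2$. On $\R^m$, $m\le d$, put
\[
p(x)=\psi\Big(1-\sum_{i=1}^m\big[\sigma(x_i-1)+\sigma(-x_i-1)\big]\Big).
\]
This network has two hidden layers. It equals $1$ on $[-1,1]^m$ and $0$ outside $(-2,2)^m$.

\begin{lemma}\label{lem:share}
Let $\Psi:\R^m\to\R$ be a network with $l$ hidden layers and width at most $C$. Let
$\Gamma\subset\Z^m$ be finite and $H,h>0$. For any $c_{k,i}\in\R$ and $z_{k,i}\in\R^m$, the function
\[
F(x)=\sum_{k\in\Gamma}p(x/H-k)\sum_{i=1}^Ic_{k,i}\Psi\big((x-z_{k,i})/h\big)
\]
is a network with $l+3$ hidden layers and width at most $C(|\Gamma|+I)$.
\end{lemma}

\begin{proof}
We place $8^m$ networks in parallel, so we may assume that $\Gamma$ lies in one residue class
modulo $8$. Let $p_k=p(x/H-k)$ and $q_k=p((x/H-k)/2)$. If $p_k(x)\ne0$, then $q_k(x)=1$ and
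$p_{k'}(x)=q_{k'}(x)=0$ for all other $k'\in\Gamma$. Hence, for every $x$,
\[
F(x)=\sum_{i=1}^I\Big(\sum_kc_{k,i}p_k\Big)\,\Psi\Big(\frac{x-\sum_kq_kz_{k,i}}h\Big).
\]
Two hidden layers of width $C|\Gamma|$ compute all $p_k,q_k$ and carry $x$. The sums over $k$ are
affine in their outputs. The next $l$ layers evaluate $I$ copies of $\Psi$ and carry the $I$
coefficients. One more layer forms the products.
\end{proof}

Let $b(x)=\prod_{i=1}^d\frac12\sum_{j=0}^3(-1)^j\binom3j\sigma(x_i+\frac32-j)$ be the centered
quadratic B-spline. It is supported in $[-\frac32,\frac32]^d$, and it is a network with
$\lceil\log_2d\rceil+1$ hidden layers and width at most $C$.

\begin{lemma}\label{lem:spline}
Let $0<h\le s\le1$. Every sum $\sum_{z\in h\Z^d\cap S_{5s}}c_z\,b((x-z)/h)$ is a network of depth at
most $\cD_0$ and width at most $C\sqrt{s/h^d}$.
\end{lemma}

\begin{proof}
Let $K=s/h^d$. The continuous function $r\mapsto\max(s,r)r^{-d}$ equals $K$ at $r=h$ and $1$ at
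$r=1$. Choose $r\in[h,1]$ at which it equals $\sqrt K$, and set $H=3r$. Assign each node $z$ to a
cube $Hk+[-H/2,H/2]^d$, $k\in\Z^d$, that contains it. Since $H\ge3h$, we have $p(x/H-k)=1$ on the
support of $b((x-z)/h)$.

The cubes used lie in $S_{5s+\sqrt dH}$. By \eqref{eq:vol} their number is at most
$C\max(s,H)H^{-d}\le C\sqrt K$. The cells of side $h$ centered at the nodes lie in $S_{Cs}$. By
\eqref{eq:vol} again, each cube contains at most
\[
C\min(s,H)H^{d-1}h^{-d}=CKH^d/\max(s,H)\le C\sqrt K
\]
nodes. Apply Lemma \ref{lem:share} with $\Psi=b$, padding with zero coefficients.
\end{proof}

Define $\Pi_hv=\sum_{z\in h\Z^d}v_z\,b((\cdot-z)/h)$, where $v_z$ is the mean of $v$ over
$z+[-h/2,h/2]^d$. This operator reproduces affine functions and enlarges supports by at most
$2\sqrt d\,h$. The Bramble--Hilbert lemma gives, for $h\le1$,
\begin{equation}\label{eq:qi}
\|v-\Pi_hv\|_{H^1}\le Ch\|D^2v\|_{L^2},\qquad
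\|\Pi_hv\|_\infty\le\|v\|_\infty,\qquad \|\nabla\Pi_hv\|_\infty\le C\|\nabla v\|_\infty .
\end{equation}
These bounds hold on $\R^d$, and also locally, with the right side taken over a $Ch$-neighbourhood.

\begin{proof}[Proof of Theorem \ref{thm:app}]
For $t>1/4$ take $\bar u=0$. Otherwise let $s_j=2^{-j}$ and choose $J\ge1$ with $2t\le s_J<4t$.
Mollifying the indicator of $\{\delta\ge3s_j/2\}$ gives $\chi_j:\R^d\to[0,1]$ with $\chi_j=0$ on
$S_{s_j}$, $\chi_j=1$ outside $S_{2s_j}$, and $|D^k\chi_j|\le Cs_j^{-k}$ for $k=1,2$.

Put $v_j=(\chi_j-\chi_{j-1})u^*$, which is supported in $\Omega\cap\{s_j\le\delta\le4s_j\}$. Since
$\chi_0=0$ on $\Omega$, we have $\sum_{j=1}^Jv_j=\chi_Ju^*$. Lemma \ref{lem:reg} and the product rule give
\[
\|u^*-\chi_Ju^*\|_{H^1}^2\le Ct,\quad |v_j|\le C,\quad |\nabla v_j|\le Cs_j^{\alpha-1},\quad
\|D^2v_j\|_{L^2}^2=\|\Delta v_j\|_{L^2}^2\le C/s_j .
\]
Set
\[
h_j=\frac1{4\sqrt d}\sqrt{\frac{ts_j}J},\qquad \bar u=\sum_{j=1}^J\Pi_{h_j}v_j .
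\]
The $j$th term is supported in $\Omega\cap\{s_j/2\le\delta<5s_j\}$. These sets avoid $S_t$, and each
point lies in at most four of them. So \eqref{eq:qi} gives the two pointwise bounds and
\[
\|\bar u-\chi_Ju^*\|_{H^1}^2\le C\sum_{j=1}^Jh_j^2/s_j\le Ct .
\]
By Lemma \ref{lem:spline}, the $j$th term needs width at most
$Cs_j^{1/2-d/4}(J/t)^{d/4}\le CJ^{d/4}t^{-(d-1)/2}$. Summing over $j$ and using $1+d/4\le d$
completes the proof.
\end{proof}

\subsection{Statistical error}

We use the following capacity bounds.

\begin{lemma}\label{lem:cap}
(i) The classes $\cN$ and $\{\partial_iu:u\in\cN\}$ have pseudo-dimension at most $C\cV$.

(ii) Composition with a fixed nondecreasing function does not increase the pseudo-dimension.

(iii) Suppose a class with values in $[-U,U]$ has pseudo-dimension at most $k$, where $k\ge1$, and
let $0<\varepsilon\le1$. On any $n$ points it has a sup-norm $\varepsilon U$-cover of size at most
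$(Cn/\varepsilon)^k$. For any probability measure, its $\varepsilon U$-separated subsets in $L^1$
have size at most $(C/\varepsilon)^{Ck}$.
\end{lemma}

\begin{proof}
Part (i) is in \cite[Section 3.2]{Duan}. By the chain rule, $\partial_iu$ is computed by ReLU and
$\mathrm{ReLU}^2$ units in bounded depth and width $C\cW$, and the bound of \cite{BHLM} for
piecewise polynomial networks applies. For (ii) and (iii) see
\cite[Theorems 11.3, 12.2 and 18.4]{AB}.
\end{proof}

Below, $P_n$ is the empirical measure of independent points $Z_1,\dots,Z_n$ with law $P$.

\begin{lemma}\label{lem:offset}
Let $\mathcal F$ be a class of functions with values in $[-1,1]$ that contains $0$. Suppose that on
any $n$ points it has a sup-norm $1/n$-cover of size at most $e^{\mathcal H}$, where
$\mathcal H\ge1$. Then, for $0<\beta\le1$,
\begin{gather}
\E\sup_{\mathcal F}(PF^2-2P_nF^2)+\E\sup_{\mathcal F}(P_nF^2-2PF^2)\le C\mathcal H/n,\label{eq:off1}\\
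\E\sup_{\mathcal F}\big[(P-P_n)F-\beta PF^2\big]\le C\mathcal H/(\beta n).\label{eq:off2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\epsilon_i$ be independent random signs. For $v\in\R^n$ we have
$\E\exp\big(2\beta\sum_i(\epsilon_iv_i-\beta v_i^2)\big)\le1$. Summing over the cover and using
Jensen's inequality gives
\begin{equation}\label{eq:off0}
\E\sup_G\frac1n\sum_i\big(\epsilon_iG(Z_i)-\beta G(Z_i)^2\big)\le\frac{C\mathcal H}{\beta n},
\end{equation}
both for $G=F$ and for $G=F^2$, with $F\in\mathcal F$.

Let $P_n'$ be an independent copy of $P_n$ and $G=F^2$. Then
$P_n'G-2P_nG=\frac32(P_n'-P_n)G-\frac12(P_n'+P_n)G$. By symmetrization, each term in
\eqref{eq:off1} is at most $3\E\sup_G\frac1n\sum_i(\epsilon_i-\frac13)G(Z_i)$. Since $G\ge G^2$,
\eqref{eq:off0} applies. For \eqref{eq:off2}, write
\[
(P-P_n)F-\beta PF^2=\big[(P-P_n)F-\tfrac\beta3(P+P_n)F^2\big]+\tfrac\beta3\big[P_nF^2-2PF^2\big].
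\]
Bound the first bracket by symmetrization and \eqref{eq:off0}, and the second by \eqref{eq:off1}.
\end{proof}

The boundary fluctuation is multiplied by $\mu$. The next theorem gains a factor that compensates
for this.

\begin{theorem}\label{thm:sta}
Let $r_n=(n^{-1}\log n)^{1/(d-1)}$, and fix a sufficiently small constant $\theta$. In the setting
of Theorem \ref{thm:dec}, with $\bar u$ deterministic,
\[
\E\,\cE_{sta}\le C\,\frac{\cB\,\cV\log n}{n}\,(1+\mu r_n^2).
\]
\end{theorem}

\begin{proof}
For $u\in\cN_0$ we have
$|\ell_u-\ell_{\bar u}|\le C\sqrt\cB\,(|u-\bar u|+|\nabla(u-\bar u)|)\le C'\cB$. So
$F=(\ell_u-\ell_{\bar u})/(C'\cB)$ satisfies $|F|\le1$ and
$PF^2\le C\|u-\bar u\|_{H^1(\Omega)}^2/\cB$. Covering $u$ and its $d$ partial derivatives by
Lemma \ref{lem:cap} gives $\mathcal H\le C\cV\log n$. Then \eqref{eq:off2} with $\beta=c\theta^2$
yields $\E\,\cE_\Omega\le C\cB\cV n^{-1}\log n$.

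Next let $r=C_1r_n$ with $C_1$ large. Take an $r/2$-net of $\partial\Omega$ with at most $Cn$ points,
and apply \eqref{eq:area} and Chernoff's bound to the balls of radius $r/2$ around them. With
probability at least $1-Cn^{-3}$, every ball $B(y,r)$ with $y\in\partial\Omega$ then contains at
least $cnr^{d-1}$ of the $Y_j$.

Put $U=r\sqrt\cB$. If $Y_j\in B(y,r)$, then $|u(Y_j)|\ge(|u(y)|-U)_+$. On the above event, therefore,
\[
(|u(y)|-U)_+^2\le\frac C{nr^{d-1}}\sum_j1_{\{|Y_j-y|<r\}}\,u(Y_j)^2 .
\]
Integrating in $y$ gives $\|(|u|-U)_+\|_\partial^2\le C\|u\|_Y^2$. Let $F_u$ be $u/U$ clipped to
$[-1,1]$. Since $u^2\le2(|u|-U)_+^2+2U^2F_u^2$ and $U|F_u|\le|u|$, we get
\[
\|u\|_\partial^2\le C_2\|u\|_Y^2+CU^2\sup_{v\in\cN_0}(PF_v^2-2P_nF_v^2),
\]
where $P$ is now uniform on $\partial\Omega$. Take $\theta\le1/(2C_2)$ and use Lemma \ref{lem:cap}
and \eqref{eq:off1}. Off the event we have $\cE_\partial\le C\cB$. Hence
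$\E\,\cE_\partial\le C\cB r_n^2\cV n^{-1}\log n+C\cB n^{-3}$. The last term is absorbed because
$r_n\ge1/n$.
\end{proof}

\subsection{Error from the boundary penalty method}

\begin{theorem}\label{thm:pen}
For all $v\in H^1(\Omega)$ we have $|R(v)|\le C\|v\|_\partial$. Consequently
$\cE_{pen}\le C/(\theta\mu)$.
\end{theorem}

\begin{proof}
Let $0<t\le1$ and $\Theta=1+|\nabla u^*|$. Lemma \ref{lem:reg} gives
$\|\Theta\|_{L^2(S_t)}^2\le Ct$. The function $(1-\delta/t)_+v$ has the same trace as $v$, so $R$
takes the same value on both. Hence
\begin{equation}\label{eq:R}
|R(v)|\le C\sqrt t\,\|\nabla v\|_{L^2(\Omega)}+\frac Ct\int_{\Omega\cap S_t}\Theta|v| .
\end{equation}
By Cauchy--Schwarz and \eqref{eq:fried}, the right side is at most
$C\|v\|_\partial+C\sqrt t\|\nabla v\|_{L^2(\Omega)}$. Let $t\to0$.
\end{proof}

\subsection{Convergence rate}

\begin{theorem}\label{thm:rate}
Let $(\Omega,f,w)\in\cP_L$, let $\kappa$ be as in \eqref{eq:kappa}, and let $C_*=C_*(d,L)$ be
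sufficiently large.

(i) Suppose that
\[
\cW=\big\lceil C_*n^{\kappa(d-1)/2}\log^dn\big\rceil,\quad \cB=C_*n^{2\kappa(1-\alpha)},\quad
\lambda\ge n^\kappa,\quad\gamma\le n^{-\kappa}.
\]
Then every $\gamma$-minimizer of \eqref{eq:loss} satisfies
\[
\E\|\hu-u^*\|_{H^1(\Omega)}^2\le Cn^{-\kappa}.
\]

(ii) Let $\Omega=Q$ and $\varepsilon_n=(n^{-1}\log^2n)^{2/(d+2)}$. If
$\cW=\lceil C_*\varepsilon_n^{-d/4}\rceil$, $\cB=C_*$, $\lambda\ge1/\varepsilon_n$ and
$\gamma\le\varepsilon_n$, then $\E\|\hu-u^*\|_{H^1(\Omega)}^2\le C\varepsilon_n$.
\end{theorem}

\begin{proof}
(i) Take $t=n^{-\kappa}$ and $\mu=n^\kappa$. The network of Theorem \ref{thm:app} lies in $\cN_0$,
and $\mu r_n^2\le C$. Theorems \ref{thm:dec}--\ref{thm:pen} give
\[
\E\|\hu-u^*\|_{H^1(\Omega)}^2\le Cn^{-\kappa}+Cn^{\kappa(d+1-2\alpha)-1}\log^{2d+2}n .
\]
It remains to check that $\kappa(d+2-2\alpha)<1$. This holds for $d\ge3$ because $\alpha>0$, and for
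$d=2$ because $\alpha>1/2$.

(ii) Let $u^\circ$ be the extension of $u^*|_Q$ that is odd about every hyperplane $\{x_i=k\}$,
$k\in\Z$. Then $-\Delta u^\circ$ is the odd extension of $g$, which is bounded. Interior estimates
bound $u^\circ$ in $W^{1,\infty}$ and in $H^2_{loc}$. Let $h=1/\lceil\varepsilon_n^{-1/2}\rceil$.
The spline $\Pi_hu^\circ$ has the same odd symmetries, so it vanishes on $\partial Q$.

Let $\bar u$ be the sum of those terms of $\Pi_hu^\circ$ whose support meets $\overline Q$. By
\eqref{eq:qi} and Lemma \ref{lem:spline} with $s=1$, we have $\bar u\in\cN_0$ and
$\cE_{app}\le C\varepsilon_n$. For $\mu=1/\varepsilon_n$ we again have $\mu r_n^2\le C$, so
$\E\,\cE_{sta}\le C\varepsilon_n^{-d/2}n^{-1}\log^2n=C\varepsilon_n$. Apply Theorems \ref{thm:dec}
and \ref{thm:pen}.
\end{proof}

\subsection{Sharpness of the convergence rate}

\begin{theorem}\label{thm:sharp}
Fix $d\ge2$, $\cD\ge\cD_0$ and $\eta>0$. There are $L$ and $n_0$ with the following property. For
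all $n\ge n_0$, $\cW\ge1$ and $\cB,\lambda\in(0,\infty)$, there are a problem in $\cP_L$ and a
$\gamma>0$ such that every $\gamma$-minimizer of \eqref{eq:loss} satisfies
\[
\E\|\hu-u^*\|_{H^1(\Omega)}^2\ge n^{-\kappa-\eta}.
\]
\end{theorem}

The proof has three steps. A thin spike forces $\cB$ to be large, a rough wall forces $\cW$ to be
large, and a class with large $\cB\cW^2$ overfits. The rough walls come from the next lemma, whose
constants depend only on $d$.

\begin{lemma}\label{lem:dent}
There is $L_0(d)$ such that, for every small $h>0$, there are an integer $K\asymp h^{1-d}$ and
problems $(\Omega_\omega,1,0)\in\cP_{L_0}$, $\omega\in\{\pm1\}^K$, with solutions $u_\omega$ and the
following properties.
\begin{itemize}
\item[(i)] $|\Omega_\omega|$ and $|\partial\Omega_\omega|$ do not depend on $\omega$. Changing one
sign alters the domain in volume at most $Ch^d$ and the boundary in area at most $Ch^{d-1}$.
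\item[(ii)] There are disjoint sets $D_1,\dots,D_K\subset\bigcap_\omega\Omega_\omega$ with
$|D_k|\le Ch^d$ such that $\|\partial_1(u_\omega-u_{\omega'})\|_{L^1(D_k)}\ge ch^d$ whenever
$\omega_k\ne\omega_k'$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $K\asymp h^{1-d}$ points $z_k\in[\frac13,\frac23]^{d-1}$ at mutual distances at least $12h$, and let
\[
\Omega_\omega=\Big\{x\in Q:\ x_d>\sum_k\big(h-|x'-z_k-2h\omega_ke_1|\big)_+\Big\}.
\]
Near each $z_k$, one of two disjoint congruent cones of height $h$ has been removed from the cube.
The Lipschitz character is uniform, and (i) is clear.

Let $x'\in[\frac14,\frac34]^{d-1}$ and $x^0=(x',h+\frac14)$. The ball $B(x^0,\frac14)$ lies in
$\Omega_\omega$. Comparison with $(\frac1{16}-|x-x^0|^2)/(2d)$ gives $u_\omega(x',h+s)\ge s/(8d)$ for
$0\le s\le\frac14$. Now let $x$ lie on a cone that is \emph{not} removed in $\Omega_\omega$, with
$x_d\ge3h/4$. The ball $B(x,3h/4)$ lies in $\Omega_\omega$, and a fixed fraction of it lies above
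height $5h/4$. Since $u_\omega$ is nonnegative and superharmonic, $u_\omega(x)\ge ch$.

Consider the lines parallel to $e_1$ that have height in $[3h/4,7h/8]$ and pass within distance
$h/8$ of the axes of the two cones near $z_k$. They meet both cones, and their cross-section has
measure at least $ch^{d-1}$. Let $D_k$ be the union of their open segments between the cones. If
$\omega_k\ne\omega_k'$, then $u_\omega-u_{\omega'}$ is at least $ch$ at one end of each segment and
at most $-ch$ at the other. The solutions are $C^1$ inside and continuous up to the boundary by
Lemma \ref{lem:reg}. Integrating along the segments gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\varepsilon=n^{-\kappa-\eta}$; constants may now depend on $\eta$. Take $L$ so large that
$\cP_L$ contains the problems used below. We may assume that every problem in $\cP_L$ admits
$u\in\cN$ with $\|u-u^*\|_{H^1(\Omega)}^2<\varepsilon$, since otherwise there is nothing to prove.

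\emph{Step 1: the gradient bound is large.} Let $m=\min(d,3)$, so that $1/\kappa=d+m-1$. Use
coordinates $(y,z)\in\R^m\times\R^{d-m}$ with origin at the center of $Q$, and let
\[
\Omega=\{y_m>-T|y'|,\ |y|<\tfrac12\}\times(-\tfrac12,\tfrac12)^{d-m},\qquad T\ge1 .
\]
This domain is star-shaped with respect to a ball, hence Lipschitz. The cone $\{y_m>-T|y'|\}$
carries the positive harmonic function $\Phi(y)=|y|^\beta\phi(y/|y|)$. Here $\phi$ is the first
Dirichlet eigenfunction of the spherical cap, with eigenvalue $\beta(\beta+m-2)$. As $T\to\infty$,
$\beta\to\frac12$ if $m=2$. If $m=3$, then $\beta\to0$, because a point has zero capacity in the
two-sphere. In both cases $\nu:=(2-2\beta)/(m-2+2\beta)\to m-1$. Fix $T$ such that
\begin{equation}\label{eq:nu}
(\kappa+\eta)(d+\nu)>1 .
\end{equation}
Let $\chi$ be smooth, equal to $1$ on $[0,\frac18]$ and to $0$ on $[\frac14,\infty)$. Then
$u^*=\Phi(y)\chi(|y|)\chi(|z|)$ solves \eqref{eq:pde} with $w=0$ and a bounded $f$.

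Put $\cB'=\max(\cB,1)$. On the set where $y_m>0$, $|z|<\frac18$ and $|y|<c(\cB')^{-1/(2-2\beta)}$,
the radial derivative of $u^*$ is at least $2\sqrt{\cB'}$. So every $u\in\cN$ has squared error at
least $c(\cB')^{1-m/(2-2\beta)}=c(\cB')^{-1/\nu}$. For large $n$ this forces
\begin{equation}\label{eq:Blarge}
\cB\ge c\varepsilon^{-\nu}\ge1 .
\end{equation}

\emph{Step 2: the width is large.} Apply Lemma \ref{lem:dent} with $h=C_1\varepsilon$, and let
$D=\bigcup_kD_k$, so that $|D|\le Ch$. The Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy} provides
at least $2^{K/8}$ sign vectors at mutual Hamming distances at least $K/8$. The corresponding
functions $\partial_1u_\omega$ are $c_1h$-separated in $L^1(D)$.

Choose $v_\omega\in\cN$ with $\|v_\omega-u_\omega\|_{H^1(\Omega_\omega)}^2<\varepsilon$. Then
$\|\partial_1(v_\omega-u_\omega)\|_{L^1(D)}\le C\sqrt{h\varepsilon}$. Clipping $\partial_1v_\omega$
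to $[-h^{-2},h^{-2}]$ changes it in $L^1(D)$ by at most
$h^2\|\partial_1v_\omega\|_{L^2(D)}^2\le Ch^2$. For large $C_1$ and $n$, the clipped functions are
therefore $c_1h/2$-separated. Lemma \ref{lem:cap} gives $K\le C\cV\log(1/h)$, so
\begin{equation}\label{eq:Wlarge}
\cV\ge c\varepsilon^{1-d}/\log n .
\end{equation}

\emph{Step 3: the class overfits.} Let $\Omega=B(x_0,\frac12)$ be the ball inscribed in $Q$, and let
$z(x)=4|x-x_0|^2$. With a small constant $c_0$, put
\[
G=\Big\lfloor c_0\min\Big(\cW,\sqrt{n/\log^3n}\Big)\Big\rfloor,\quad H=\frac1{4G},\quad
\rho=\frac H{2\lceil n/G\rceil}\asymp\frac1n,\quad A=\frac{G^2\rho\sqrt\cB}8 .
\]
By \eqref{eq:Wlarge}, $G\to\infty$. We construct a staircase of height $A$ whose gradient vanishes
at all the $X_i$.

The $2G-1$ intervals $(H(k-\frac12),H(k+\frac12))$ with $2G<k<4G$ lie in $(\frac12,1)$. Select $G$ of
them that each contain at most $n/G$ of the values $z(X_i)$. Divide each selected interval into
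$2\lceil n/G\rceil$ parts of length $\rho$. Since $G^2\le n$, it has $G$ parts
$(z_{k,i}-\rho,z_{k,i})$, $1\le i\le G$, that contain none of these values. Summing over the
selected $k$, define
\[
\Sigma_k(z)=\sum_{i=1}^G\psi\Big(\frac{z_{k,i}-z}\rho\Big),\qquad
v(x)=\frac A{G^2}\sum_k\Sigma_k(z(x)).
\]
Then $0\le v\le A\le\cB$ and $|\nabla v|\le8A/(G^2\rho)=\sqrt\cB$. Moreover $\nabla v(X_i)=0$ for all
$i$, $v=0$ on $\partial\Omega$, and $v=A$ where $z\le\frac12$. The function $\Sigma_k$ equals $G$ to
the left of its interval and $0$ to the right. Hence
\[
\Sigma_k(z)=p(z/H-k)\,\Sigma_k(z)+G\big[1-\psi\big(1-\sigma(k-1-z/H)\big)\big].
\]
One hidden layer computes $z(x)$. By Lemma \ref{lem:share} in dimension one, $v$ has depth at most
$6\le\cD_0$ and width at most $CG\le\cW$. Thus $v\in\cN$.

Let $q=2^{-d/2}$, which is the probability that $z(X_i)\le\frac12$. Choose the deterministic data
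$w\equiv\tau$ and $f\equiv\tau A$, and the tolerance $\gamma=\tau|\Omega|A^2q/12$, with $\tau>0$ to
be fixed. With probability tending to one, at least $qn/2$ samples have $z(X_i)\le\frac12$. On this
event, completing the square in $\hL_\lambda(\hu)\le\hL_\lambda(v)+\gamma$ gives
\begin{equation}\label{eq:fit}
P_n|\nabla\hu|^2+\frac\lambda{|\Omega|}\|\hu\|_Y^2+\tau P_n(\hu-A)^2\le\tau A^2(1-q/3).
\end{equation}
Fix $\tau$ so small that $f,w\le1$, that $\|u^*\|_{H^1(\Omega)}^2\le\varepsilon$, and that
\eqref{eq:fit} implies
\begin{equation}\label{eq:flat}
|\nabla\hu(X_i)|\le A/n,\qquad|\hu(Y_j)|\le A/n\qquad\text{for all }i,j .
\end{equation}
Let $\pi$ be the fraction of the $X_i$ with $\hu(X_i)>qA/9$. By \eqref{eq:fit},
$(1-\pi)(1-q/9)^2\le1-q/3$, so $\pi\ge q/9$.

Suppose first that $\cW^2>n/\log^3n$. Then $A\ge c\sqrt\cB/\log^3n$. Since $\hu$ is
$\sqrt\cB$-Lipschitz, it exceeds $qA/18$ on $\Omega\cap B(X_i,c/\log^3n)$ for some $i$. Hence
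\begin{equation}\label{eq:case1}
\|\hu\|_{L^2(\Omega)}^2\ge c(\log n)^{-3d-6}.
\end{equation}

Suppose next that $\cW^2\le n/\log^3n$. Apply Lemma \ref{lem:cap}, \eqref{eq:off1} and Markov's
inequality to the indicators of the sets
\[
\Omega\cap\{u>qA/9\},\qquad\partial\Omega\cap\{u>A/n\},\qquad\Omega\cap\{\pm\partial_iu>A/n\},
\qquad u\in\cN .
\]
With probability at least $3/4$, all these sets $E$ satisfy $P(E)\le2P_n(E)+\zeta$ and
$P_n(E)\le2P(E)+\zeta$. Here $P$ is the relevant uniform law and
$\zeta=C\cV n^{-1}\log n\le C/\log n$. Together with $\pi\ge q/9$ and \eqref{eq:flat}, this has three
consequences for large $n$:
\begin{itemize}
\item $F=(\hu-A/n)_+$ has mean $\bar F\ge cA$ over $\Omega$;
\item $F$ vanishes on at least half of $\partial\Omega$;
\item $|\nabla\hu|\le\sqrt dA/n$ in $\Omega$ outside a set of measure at most $C\zeta$.
\end{itemize}
The trace and Poincar\'e inequalities in $W^{1,1}$, followed by Cauchy--Schwarz, give
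\[
cA\le\|F-\bar F\|_{L^1(\partial\Omega)}\le C\|\nabla\hu\|_{L^1(\Omega)}
\le CA/n+C\sqrt\zeta\,\|\nabla\hu\|_{L^2(\Omega)} .
\]
In this case $A\ge c\sqrt\cB\,\cW^2/n\ge c\sqrt\cB\,\cV/(n\log n)$. By \eqref{eq:Blarge} and
\eqref{eq:Wlarge},
\begin{equation}\label{eq:case2}
\|\nabla\hu\|_{L^2(\Omega)}^2\ge\frac{cA^2}\zeta\ge\frac{c\,\cB\,\cV}{n\log^3n}
\ge\varepsilon\cdot\frac{c\,\varepsilon^{-d-\nu}}{n\log^4n}.
\end{equation}
The last factor tends to infinity by \eqref{eq:nu}.

For large $n$, either \eqref{eq:case1} or \eqref{eq:case2} thus gives
$\|\hu\|_{H^1(\Omega)}^2\ge9\varepsilon$ with probability at least $1/2$. On that event
$\|\hu-u^*\|_{H^1(\Omega)}^2\ge4\varepsilon$, which proves the theorem.
\end{proof}

\subsection{Minimax rate with a locally averaged loss}\label{sec:avg}

The overfitting above is caused by gradients that the samples do not see. We remove it by changing
the loss. Let $\cM_rv(x)$ be the mean of $v$ over $B(x,r)$. Let $O=B(0,5\sqrt d)$ and
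$\|v\|_O^2=\int_O|\nabla v|^2+\int_{\partial O}v^2$, which defines an equivalent Hilbert norm on
$H^1(O)$. For $N,M\ge3$ put $\rho=N^{-1/d}$, $h=M^{-1/(d-1)}$ and
\[
\widetilde\cL_\lambda(u)=\frac12\|u\|_O^2
+\frac{|\Omega|}N\sum_{i=1}^N\Big[\frac12w\,(\cM_\rho u)^2-f\,\cM_\rho u\Big](X_i)
+\frac\lambda2\|\cM_hu\|_Y^2 .
\]
This loss uses the same information on $(\Omega,f,w)$ as \eqref{eq:loss}. Its integrals involve
only the network and explicit balls, and we take them to be exact.

\begin{theorem}\label{thm:avg}
Let $(\Omega,f,w)\in\cP_L$, $\cD\ge\cD_0$, $\cW\ge C_*\sqrt M\log^dM$, $\cB=\infty$ and
$\lambda\ge M^{1/(d-1)}$. Every $\gamma$-minimizer $\widetilde u$ of $\widetilde\cL_\lambda$ over
$\cN$ satisfies
\[
\E\|\widetilde u-u^*\|_{H^1(\Omega)}^2\le C\big(\Lambda_NN^{-2/d}+M^{-1/(d-1)}+\gamma\big),
\]
where $\Lambda_N=1$ for $d\ge3$ and $\Lambda_N=\log N$ for $d=2$. The constants $C_*$ and $C$ depend
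only on $d$ and $L$.
\end{theorem}

\begin{proof}
Take $\bar u$ from Theorem \ref{thm:app} with $t=h$. Then $\bar u\in\cN$ and
$\cM_h\bar u(Y_j)=0$. For $v\in H^1(O)$ set
\[
[v]^2=\|v\|_O^2+h^{d-2}\sum_j\cM_hv(Y_j)^2 .
\]
Let $\bar g=f-w\cM_\rho\bar u$, so that $|\bar g|\le C$. Since $w\ge0$ and $\lambda/M\ge h^{d-2}$,
expanding the quadratic gives
$\widetilde\cL_\lambda(\bar u+v)-\widetilde\cL_\lambda(\bar u)\ge c[v]^2+\mathcal R(v)$. The linear part is
\[
\mathcal R(v)=\int_\Omega\nabla(\bar u-u^*)\cdot\nabla v+\int_\Omega(gv-\bar g\cM_\rho v)
+|\Omega|(P-P_N)(\bar g\cM_\rho v)+R(v).
\]
It suffices to find a random variable $Z$ such that $|\mathcal R(v)|\le Z[v]$ for all $v$ and
$\E Z^2\le C(h+\Lambda_N\rho^2)$. Indeed, we then have $[\widetilde u-\bar u]^2\le C(Z^2+\gamma)$.

\emph{The first two terms.} We have
$\|v-\cM_\rho v\|_{L^2(\Omega)}\le\rho\|\nabla v\|_{L^2(O)}$. Applied to $\bar u$, this also gives
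$\|g-\bar g\|_{L^2(\Omega)}\le C(\sqrt h+\rho)$. So these two terms are bounded by
$C(\sqrt h+\rho)[v]$.

\emph{The third term.} For smooth $v$,
$|\frac{d}{dr}\cM_rv(x)|\le Cr^{-d}\int_{B(x,r)}|\nabla v|$. Integrating over $\rho\le r\le1$ and
using Cauchy--Schwarz gives, for $x\in\Omega$,
\[
|\cM_\rho v(x)|\le|\cM_1v(x)|+C\int_{B(x,1)}\frac{|\nabla v(y)|\,dy}{\max(|x-y|,\rho)^{d-1}}
\le C\big(\Lambda_N\rho^{2-d}\big)^{1/2}\|v\|_O .
\]
By density this holds on $H^1(O)$. The third term is thus an average of $N$ independent centered
elements of the Hilbert space $H^1(O)'$, each of squared norm at most $C\Lambda_N\rho^{2-d}$. Its
expected squared norm is at most $C\Lambda_N\rho^{2-d}/N=C\Lambda_N\rho^2$.

\emph{The fourth term.} By \eqref{eq:R} with $t=h$, it remains to bound $h^{-1}\int_{S_h}\Theta|v|$.
Let $\{y_k\}$ be a maximal $h$-separated subset of $\partial\Omega$. The balls $B_k=B(y_k,2h)$ cover
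$S_h$ with bounded overlap. Let $Y_{j(k)}$ be a sample nearest to $y_k$, and put
$T_k=1+|Y_{j(k)}-y_k|/h$. By \eqref{eq:area} and $Mh^{d-1}=1$,
$\mathbb P(T_k>1+s)\le\exp(-cs^{d-1})$. In particular $\E T_k^{d+3}\le C$.

The ball $B_k^*=B(y_k,2T_kh)\subset O$ contains $B_k$ and $B(Y_{j(k)},h)$. The Poincar\'e inequality
on $B_k^*$ gives
\[
h^{-2}\|v\|_{L^2(B_k)}^2\le CT_k^2\|\nabla v\|_{L^2(B_k^*)}^2+Ch^{d-2}\cM_hv(Y_{j(k)})^2
\le CT_k^2\,\mathfrak m(B_k^*).
\]
Here $\mathfrak m$ is the measure $|\nabla v|^2dx$ on $O$ plus point masses $h^{d-2}\cM_hv(Y_j)^2$ at
the $Y_j$, so its total mass is at most $[v]^2$. If $x\in B_k^*$, then $1+|x-y_k|/h\le3T_k$. Since
the $y_k$ are $h$-separated,
\[
\sum_kT_k^{-d-1}1_{B_k^*}(x)\le C\sum_k(1+|x-y_k|/h)^{-d-1}\le C .
\]
Hence $\sum_kT_k^{-d-1}\mathfrak m(B_k^*)\le C[v]^2$. By Cauchy--Schwarz,
\[
h^{-1}\int_{S_h}\Theta|v|\le C\Big(\sum_kT_k^{d+3}\|\Theta\|_{L^2(B_k\cap S_h)}^2\Big)^{1/2}[v].
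\]
The sum in parentheses does not depend on $v$, and its expectation is at most
$C\|\Theta\|_{L^2(S_h)}^2\le Ch$.
\end{proof}

\begin{theorem}\label{thm:minimax}
Let $L$ be sufficiently large in terms of $d$, and let $M\ge N^{(d-1)/d}$. Every estimator
$\check u$ that is a measurable function of $(X_i,f(X_i),w(X_i))_{i\le N}$, $(Y_j)_{j\le M}$,
$|\Omega|$ and $|\partial\Omega|$ satisfies
\[
\sup_{\cP_L}\E\|\check u-u^*\|_{H^1(\Omega)}^2\ge c\big(N^{-2/d}+M^{-1/(d-1)}\big).
\]
\end{theorem}

\begin{proof}
We use Assouad's method \cite{Tsy}. Consider problems indexed by $\omega\in\{\pm1\}^K$ and disjoint
sets $D_k$ contained in all their domains. Suppose that, whenever $\omega$ and $\omega'$ differ only
at $k$, the laws of the data have total variation distance at most $1/2$ and
$\|\nabla(u_\omega-u_{\omega'})\|_{L^2(D_k)}^2\ge s$. Integrating against the minimum of the two laws gives
\[
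\E_\omega\|\nabla(\check u-u_\omega)\|_{L^2(D_k)}^2
+\E_{\omega'}\|\nabla(\check u-u_{\omega'})\|_{L^2(D_k)}^2\ge s/4 .
\]
Averaging over $\omega$ and summing over $k$, we find that the worst risk is at least $Ks/8$.

First use Lemma \ref{lem:dent} with $h=c_1M^{-1/(d-1)}$. For small $c_1$ the total variation
distance is at most $C(Nh^d+Mh^{d-1})\le1/2$. Cauchy--Schwarz allows $s=ch^d$, so $Ks\ge ch$.

Next let $\Omega=Q$, $w=0$ and $\rho=(2N)^{-1/d}$. Take $K\asymp\rho^{-d}$ disjoint cubes
$D_k=x_k+\rho Q\subset Q$ and a nonzero $\phi\in C_c^\infty(Q)$ with $|\Delta\phi|\le1$. Put
$u_\omega=\rho^2\sum_k\omega_k\phi((\cdot-x_k)/\rho)$ and $f=-\Delta u_\omega$. The total variation
distance is at most $N\rho^d=1/2$, and $s=c\rho^{d+2}$. So $Ks\ge c\rho^2$.
\end{proof}

The term $N^{-2/d}$ is the familiar cost of recovering a bounded source in $H^{-1}$; compare
\cite{Hei,Lu}. The term $M^{-1/(d-1)}$ is the cost of knowing a Lipschitz boundary only through
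samples. For $N=M=n$ and $d\ge3$, the minimax risk is therefore of exact order $n^{-1/(d-1)}$.
Boundary points require no evaluation of $f$ or $w$. If they can be drawn freely, as on the cube,
then $M\ge N^{2(d-1)/d}$ in Theorem \ref{thm:avg} gives the rate $\Lambda_NN^{-2/d}$ in the number
of evaluations of the data.

\section{Conclusions and Extensions}\label{sec:con}

Over Lipschitz domains with bounded data, the penalized DRM with $\mathrm{ReLU}^2$ networks of fixed
depth $\cD\ge\cD_0$ has exact convergence exponent $1/(d+2)$ for $d\ge3$ and $1/3$ for $d=2$. The
penalty parameter only has to exceed a threshold. The same samples allow the exponent $1/(d-1)$,
and the locally averaged loss attains it.

Several questions remain. As in \cite{Duan}, we do not show that a training algorithm reaches the
required tolerance $\gamma$, and we do not count the cost of the integrals in
$\widetilde\cL_\lambda$. Theorem \ref{thm:sharp} is a worst-case statement about nearly exact
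minimizers, so it leaves room for faster rates on particular domains or under early stopping. For
$d=2$, a factor $\log N$ separates Theorems \ref{thm:avg} and \ref{thm:minimax}. Variable leading
coefficients and nonzero boundary data are natural next cases.

\appendix
\section{Proof of Lemma \ref{lem:reg}}\label{app}

Comparison with $Lx_1(1-x_1)/2$ gives $|u^*|\le L$. Hence $|g|\le C$ and
$\|\nabla u^*\|_{L^2}^2=\int_\Omega gu^*\le C$.

\emph{Pointwise bounds.} In the chart at a boundary point, $\Omega\cap B(0,1/L)$ lies in the cone
$\Gamma_L=\{x_d>-L|x'|\}$. Let $\Phi=|x|^\alpha\phi(x/|x|)$, $\alpha>0$, be a positive harmonic
function on $\Gamma_{2L}$ with zero boundary values. We have $\alpha<1$, because $\Gamma_{2L}$
strictly contains a half-space. For $d=2$, $\alpha$ is $\pi$ divided by the opening angle, so
$\alpha>1/2$. On $\overline{\Gamma_L}$ we have $c|x|^\alpha\le\Phi\le C|x|^\alpha$.

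Choose first $C_2$ and then $C_1$ large. The function $C_1\Phi-C_2|x|^2$ has negative Laplacian
$2dC_2\ge|g|$, and it dominates $|u^*|$ on the boundary of $\Omega\cap B(0,1/L)$. The maximum
principle gives $|u^*|\le C|x|^\alpha$ there, so $|u^*|\le C\delta^\alpha$ in $\Omega$. The interior
gradient estimate for Poisson's equation then yields
\[
|\nabla u^*(x)|\le C\Big(\delta(x)^{-1}\sup_{B(x,\delta(x)/2)}|u^*|+\delta(x)\|g\|_\infty\Big)
\le C\delta(x)^{\alpha-1}.
\]

\emph{Layer bounds.} Cover $\partial\Omega$ by at most $C$ balls $B(y_k,\frac1{4L})$ with
$y_k\in\partial\Omega$. Take smooth $\zeta_k:\R^d\to[0,1]$, equal to $1$ on $B(y_k,\frac1{3L})$ and
supported in $B(y_k,\frac1{2L})$, with $|\nabla\zeta_k|\le C$. Let $\nu_k$ be the direction $-e_d$ of
the chart at $y_k$, and put $V=(1+L)\sum_k\zeta_k\nu_k$. For $t\le t_0(d,L)$, the map
$x\mapsto x+tV(x)$ is a diffeomorphism of $\R^d$ whose derivative is within $Ct$ of the identity.

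This map sends $S_t\cup\Omega^c$ into $\Omega^c$. To see this, perform the moves
$(1+L)t\zeta_k(x)\nu_k$ one after another. The resulting path stays in every chart with
$\zeta_k(x)\ne0$, so no move leads from $\Omega^c$ into $\Omega$. If $x\in\Omega\cap S_t$, begin with
an index $k$ for which $\zeta_k(x)=1$. This move leaves $\Omega$, because $x$ lies less than
$(1+L)t$ above the graph.

Consequently $u_t=u^*(\cdot+tV)$ lies in $H_0^1(\Omega)$ and vanishes on $S_t$. We have
\begin{equation}\label{eq:flow}
u_t(x)-u^*(x)=\int_0^t\nabla u^*(x+sV(x))\cdot V(x)\,ds\qquad\text{for a.e. }x .
\end{equation}
Changes of variables give $\|u_t-u^*\|_{L^2}\le Ct$ and
$\|\nabla u_t\|_{L^2}^2\le(1+Ct)\|\nabla u^*\|_{L^2}^2$. Testing the equation with $u_t-u^*$, we obtain
\[
\|\nabla u^*\|_{L^2(S_t)}^2\le\|\nabla(u_t-u^*)\|_{L^2}^2
=\|\nabla u_t\|_{L^2}^2-\|\nabla u^*\|_{L^2}^2-2\int_\Omega g\,(u_t-u^*)\le Ct .
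\]
Restricting \eqref{eq:flow} to $S_t$ gives
$\|u^*\|_{L^2(S_t)}\le Ct\|\nabla u^*\|_{L^2(S_{Ct})}\le Ct^{3/2}$. For $t>t_0$, both bounds follow
from $\|u^*\|_{H^1}\le C$. \qed

\end{document}
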